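# Instance-Optimal Frequent Directions, With and Without Predictions

Claude

*Autonomous unpublished manuscript*

## Abstract

Frequent Directions sketches a matrix whose rows arrive in a stream, and it reports a bound on its own error. Aamand et al. (ICLR'25) showed that a perfect prediction of the top singular vectors reduces its error on power-law data. They left open how best to use an imperfect prediction, and whether some other algorithm could do better, with or without one.

We give a deterministic variant that stores $O(m)$ rows in $\mathbb R^d$ and accepts any predicted subspace of dimension at most $m$. For directions at angle $\theta$ to the prediction it certifies error $\Delta\sin^2\theta$, where $\Delta$ is at most the classical Frequent Directions bound. Our main theorem shows that this is optimal **on every stream**. Fix any matrix, row order and prediction. On a random rotation of this input, no algorithm with $cmd$ bits of memory can certify an error below $\Delta\sin^2\theta/24$, even if it was designed for this input. The bound covers all deterministic algorithms and all randomized algorithms that remain correct when their memory is visible. In particular, classical Frequent Directions and Misra-Gries are instance-optimal. We also determine the optimal tradeoff between prediction error and weighted error on Zipfian matrices for deterministic algorithms that never overestimate.

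## 1 Introduction

In matrix streaming, the rows of $A\in\mathbb R^{n\times d}$ arrive one at a time, and a small summary must estimate $\|Ax\|^2$ for every unit vector $x$. The standard solution is Frequent Directions (Liberty, 2013; Ghashami et al., 2016), a matrix version of the algorithm of Misra and Gries (1982). With $O(m)$ stored rows, its error is at most

$$\Delta_m(A)=\min_{0\le j<m}\frac{\|A-[A]_j\|_F^2}{m-j},$$

where $[A]_j$ is a best rank-$j$ approximation. The algorithm is deterministic, so it stays correct when later rows depend on the sketch. It also computes a *certificate*, a number that is guaranteed to bound its error.

Following the work of Hsu et al. (2019) on frequency estimation, Aamand, Chen, Gollapudi, Silwal and Wu (2025) gave Frequent Directions a predicted subspace. They proved a smaller weighted error when the prediction is perfect and the spectrum is Zipfian. Two questions remained. First, a slightly wrong prediction can give their sketch an error that grows with the top singular value. Can this be avoided? Second, their lower bounds concern specific algorithms. How much can an arbitrary algorithm gain from a prediction, or from the structure of its input?

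We answer both questions for algorithms that certify their error. A prediction improves the certifiable error in a direction by the squared sine of the angle between that direction and the prediction. Up to constants and the word size, nothing else helps: neither the spectrum, nor the order of the rows, nor advance knowledge of all their inner products.

| Algorithm | Certified error at angle $\theta$ | Memory | Analysis |
|---|---|---|---|
| Frequent Directions | $\le\Delta_m(A)$ | $O(md)$ words | Ghashami et al. (2016) |
| Algorithm 1, any prediction | $\le\Delta_m(AP_\perp)\sin^2\theta$ | $O(md)$ words | Theorem 3.1 |
| Any certifying algorithm, **every** $A$ | $\ge\frac1{24}\Delta_m(AP_\perp)\sin^2\theta$ | $cmd$ bits | Theorem 3.2 |

*Table 1: $P_\perp$ projects away from the prediction. The input is rotated at random, which does not affect the first two rows.*

**Our Contributions**

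- We give a learning-augmented Frequent Directions algorithm that never overestimates, keeps the classical guarantee for every prediction, and degrades smoothly with the prediction error (Theorem 3.1).
- We prove that it is instance-optimal (Theorem 3.2). This includes classical Frequent Directions, and the proof extends to Misra-Gries (Theorem 3.4).
- Our main tool is a *folding theorem* (Theorem 3.3). An adversary can push any stream almost entirely into $m$ dimensions without changing the distribution of the algorithm's memory.
- We interpolate between the two Zipfian bounds of Aamand et al. (2025), and prove a matching lower bound for all deterministic algorithms that never overestimate (Theorem 3.5 and Table 2).

| Setting | Weighted error | Lower bound applies to | Reference |
|---|---|---|---|
| No prediction | $\Theta(\ln m\,\ln\frac dm)$ | one algorithm | Aamand et al. (2025) |
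| Perfect prediction | $\Theta(1)$ | one algorithm | Aamand et al. (2025) |
| Prediction error $\eta\in[0,\ln m]$ | $\Theta(1+\eta\ln\frac dm)$ | all deterministic one-sided algorithms | Theorem 3.5 |

*Table 2: Zipfian matrices with $m=\Omega(\ln^2d)$. Errors are in units of $\|A\|_F^2/(m\ln^2d)$.*

Our upper bounds count words and our lower bounds count bits, so optimality in memory is up to the word size. The lower bounds do not cover randomized algorithms that rely on hidden coins. Such algorithms can do much better on some matrix problems (Price and Xun, 2024).

**Related Work**

Woodruff (2014) and Ghashami et al. (2016) proved that Frequent Directions is optimal in the worst case. Their lower bounds use particular hard families and leave room for large improvements on other inputs. Berinde et al. (2010) proved the analogous worst-case result for counter algorithms. Aamand et al. (2023) and Schmierer and Bercea (2026) study the value of predictions for randomized frequency estimation.

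Instance optimality is due to Fagin et al. (2003). As in Afshani et al. (2017), we require correctness on all inputs and measure performance on one input up to a symmetry. The model with visible memory is the white-box model of Ajtai et al. (2022). The closest lower bounds we know are the worst-case bounds for deterministic frequency problems of Chakrabarti and Kale (2016) and Kamath et al. (2021). Appendix E uses the same cut-and-paste principle.

The predicted part of our sketch is essentially a Nyström approximation (Gittens and Mahoney, 2016; Tropp et al., 2017), maintained by standard QR updating. Theorem 3.1(c) is the usual angle bound for such approximations. Our couplings build on the coordinate-by-coordinate construction used by Talagrand (1996).

**Organization**

Section 2 defines the model. Section 3 gives the algorithm, the theorems and proof sketches. Complete proofs are in Appendices A–E.

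## 2 Preliminaries

**Notation.** The rows of $A$ are $a_1,\dots,a_n$. Its singular values are $\sigma_1\ge\dots\ge\sigma_d$, with right singular vectors $v_i$. We write $T_j(A)=\|A-[A]_j\|_F^2$, and $\|\cdot\|$ is the Euclidean or spectral norm. Throughout, $C_0$ is a sufficiently large absolute constant.

**Predictions.** A prediction is an orthogonal projection $P$ of rank $k\le m$, and $P_\perp=I-P$. The case $k=0$ means that there is no prediction. The *prediction error* is the variance that $P$ misses compared with the best subspace:

$$\eta(A,P)=\|AP_\perp\|_F^2-T_k(A).$$

A unit vector $x$ is *at angle $\theta$* if $\|P_\perp x\|=\sin\theta$. Eigenvalue interlacing gives

$$\Delta_{m+k}(A)\le\Delta_m(AP_\perp)\le\Delta_m(A).\tag{1}$$

**Estimation Error.** An estimate $\widehat C$ of $C=A^TA$ is *one-sided* if $\widehat C\preceq C$. For such estimates, the weighted error of Aamand et al. (2025) is

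$$\mathcal Err=\sum_i\frac{\sigma_i^2}{\|A\|_F^2}\,\big|\sigma_i^2-v_i^T\widehat Cv_i\big|=\frac{\operatorname{tr}\big(C(C-\widehat C)\big)}{\operatorname{tr}C}.$$

**Zipfian Matrices.** We fix the scale and allow constant-factor slack: $A$ is *Zipfian* if $1/i\le\sigma_i^2\le1000/i$ for all $i\in[d]$.

**Certifying Algorithms.** An $s$-bit algorithm has states $M_t\in\{0,1\}^s$. The state $M_t$ is drawn from a distribution that depends in any measurable way on $t$, $M_{t-1}$ and $a_t$. The output is a function of $M_n$. The prediction is available for free, and computation is unrestricted. A *white-box adversary* knows the algorithm and chooses $a_t$ after seeing $M_{t-1}$.

Fix $\theta\in(0,\pi/2]$, with $\theta=\pi/2$ if $k=0$. An algorithm is *$\theta$-certifying* if it outputs a symmetric matrix $\widehat C$ and a number $\widehat\varepsilon$ such that, against every white-box adversary, with probability at least $0.99$,

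$$\big|\,\|Ax\|^2-x^T\widehat Cx\,\big|\le\widehat\varepsilon\quad\text{for all unit }x\text{ at angle }\theta.\tag{2}$$

This includes every deterministic algorithm whose error bound is always valid. We may also allow an unlimited random tape that the adversary can read, since our constructions can be carried out for each value of the tape.

**Rotations.** An algorithm could have $A$ built in and simply check its input row by row. To exclude this, we feed it $AR^T$, whose rows are $Ra_t$. Here $R$ is a *random rotation*: a uniformly random orthogonal map that fixes the predicted subspace pointwise. This preserves all inner products among rows and predicted directions.

**Frequent Directions.** The algorithm appends rows to a matrix $B$. When $B$ has $2m$ rows, it subtracts the $m$-th largest squared singular value from all squared singular values, truncating at zero. The *total shrinkage* $\delta$ is the sum of the subtracted values.

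**Proposition 2.1 (Ghashami et al., 2016).** *Frequent Directions takes $O(md)$ amortized operations per row, and $0\preceq A^TA-B^TB\preceq\delta I$ with $\delta\le\Delta_m(A)$. More generally, if $0\preceq D_t\preceq\delta_tI$, $\operatorname{tr}D_t\ge m\delta_t$ and $\sum_tD_t\preceq A^TA$, then $\sum_t\delta_t\le\Delta_m(A)$.*

**Transport Inequalities.** Let $W_2(\mu,\nu)^2$ be the minimum of $\mathbb E\|x-y\|^2$ over couplings of $x\sim\mu$ and $y\sim\nu$. Optimal couplings can be chosen measurably in a parameter (Villani, 2009, Corollary 5.22).

**Proposition 2.2 (Talagrand, 1996; Otto and Villani, 2000).** *Let $\nu$ be a probability measure.*

*(a) If $\gamma$ has independent $N(0,1/D)$ coordinates, then $W_2(\nu,\gamma)^2\le\frac2D\mathrm{KL}(\nu\|\gamma)$.*

*(b) If $\mu$ is uniform on the unit sphere of $\mathbb R^N$ with $N\ge3$, then $W_2(\nu,\mu)^2\le\frac2{N-2}\mathrm{KL}(\nu\|\mu)$.*

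## 3 Frequent Directions with Arbitrary Predictions

The algorithm of Aamand et al. (2025) splits a row into $Pa$ and $P_\perp a$, which loses the cross terms between the two parts. Algorithm 1 instead rotates the new row against $k$ stored rows until it is orthogonal to the prediction. These rotations preserve the covariance exactly. Only the remainder goes to Frequent Directions.

> **Algorithm 1**
>
> **Initialization.** Take an orthonormal basis $w_1,\dots,w_k$ of the prediction. Set $N_1=\dots=N_k=0\in\mathbb R^d$. Start Frequent Directions with parameter $m$.
>
> **Update($a$).** Set $r\leftarrow a$. For $i=1,\dots,k$, choose $\phi$ with $\cos\phi\,\langle r,w_i\rangle=\sin\phi\,\langle N_i,w_i\rangle$ and set
> $$(N_i,\ r)\leftarrow(N_i\cos\phi+r\sin\phi,\ \ r\cos\phi-N_i\sin\phi).$$
> Pass the final $r$ to Frequent Directions.
>
> **Return.** Let $B$ consist of $N_1,\dots,N_k$ and the rows of the Frequent Directions sketch. Output $B$ and the total shrinkage $\delta$.

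### 3.1 Theoretical Analysis

**Theorem 3.1 (Error of Algorithm 1).** *Algorithm 1 stores $O(md)$ numbers and takes $O(md)$ amortized operations per row. For every $A$ and $P$, the error $E=A^TA-B^TB$ satisfies the following.*

*(a) $0\preceq E\preceq\delta P_\perp$ and $\delta\le\Delta_m(AP_\perp)$.*

*(b) $\mathcal Err\cdot\|A\|_F^2\le\sum_{i>k}\sigma_i^4+2\delta\,\eta(A,P)$.*

*(c) If $\|Pv\|^2\ge\alpha>0$ for all unit $v\in\operatorname{span}(v_1,\dots,v_j)$, then $\|E\|\le\sigma_{j+1}^2/\alpha$.*

By (a), the algorithm certifies error $\delta\sin^2\theta$ at all angles at once. Our main theorem says that this cannot be improved on any stream or at any angle.

**Theorem 3.2 (Instance Optimality).** *Let $C_0\le m\le d/C_0$. Fix any stream $A$, any prediction $P$ of rank at most $m$, and any angle $\theta$. Consider a $\theta$-certifying algorithm with at most $md/C_0$ bits, which may depend on $A$, $P$ and $\theta$. On the randomly rotated stream $AR^T$,*

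$$\Pr\Big[\widehat\varepsilon\ge\tfrac1{24}\,\Delta_m(AP_\perp)\sin^2\theta\Big]\ge0.97.$$

Counting the bits needed to describe the answer gives only a bound of order $\sigma_m^2$. This can be smaller than $\Delta_m$ by a factor of $d/m$. The rest of the bound comes from the following theorem, which makes no correctness assumption.

**Theorem 3.3 (Folding).** *Let $1\le m\le d/10$ and $k\le m$. For every $s$-bit algorithm, every $A$ and every $P$, there is a white-box adversary with the following properties. Its stream $A'$ has rows $R_ta_t$, where each $R_t$ is orthogonal and fixes the predicted subspace. For each $t$, the state $M_t$ has exactly the same distribution on $A'$ as on $AR^T$. Moreover,*

$$\mathbb E\,T_m(A'P_\perp)\le\kappa\,\Delta_m(AP_\perp),\qquad\text{where }\ \kappa=\frac{20(s+m^2)}d.$$

*Proof Sketch.* The adversary hides $m$ random orthonormal vectors $U$. Between rows, it may replace its rotation by any other that has the correct joint distribution with the memory. The memory can know only about $s/d$ directions. So most of any $m$ given directions can be moved close to $U$.

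The difficulty is that the few exceptions may be exactly the directions used by later rows. To control this, the adversary runs Frequent Directions on $A$ *backwards in time*, and uses the eigenvalues $\lambda_j$ of that sketch to weigh directions. When the backward run shrinks by $\delta$, the adversary realigns direction $j$ with probability $\delta/\lambda_j$. The weights cancel, and the weighted distance from $U$ grows by at most $\kappa\delta$. Summing over the stream gives the theorem. $\square$

To deduce Theorem 3.2, note that folding preserves the Frobenius norm. The mass removed from the tail must raise the top $m$ singular values, and a valid certificate has to allow for this.

Folding also applies without certificates. For example, take $A=I$ and $P=0$. For $m$ as in Theorem 3.2, no white-box algorithm with $md/C_0$ bits can distinguish $\sigma_1^2=1$ from $\sigma_1^2\ge d/(2m)$.

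**Theorem 3.4 (Instance Optimality of Misra-Gries).** *Let $C_0\le m\le d/C_0$. Fix a stream of items from $[d]$ and at most $m$ predicted items, encoded by coordinate vectors as $A$ and $P$. Suppose an algorithm with at most $m/C_0$ bits outputs frequency estimates and a bound $\widehat\varepsilon$ on their maximum error, valid with probability $0.99$ against every white-box adversary. If the unpredicted items are renamed by a uniformly random permutation, then $\widehat\varepsilon\ge\Delta_m(AP_\perp)/24$ with probability at least $0.97$.*

The learned Misra-Gries algorithm of Aamand et al. (2025) attains $\Delta_m(AP_\perp)$ with $O(m)$ counters. We next return to their weighted error, where no certificate is required.

**Theorem 3.5 (Optimal Error on Zipfian Matrices).** *Let $C_0\ln^2d\le m\le d/C_0$ and $0\le\eta\le\ln m$. Consider Zipfian matrices with a rank-$m$ prediction of error at most $\eta$. On every such input, Algorithm 1 achieves*

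$$\mathcal Err=O\left(\Big(1+\eta\ln\frac dm\Big)\cdot\frac{\|A\|_F^2}{m\ln^2d}\right).$$

*Every deterministic algorithm with at most $md/C_0$ bits that is one-sided on these inputs has error of at least this order on one of them.*

*Proof Sketch.* The upper bound is Theorem 3.1(b). For the lower bound, we present the tail as Gaussian blocks at $\Theta(\ln\frac dm)$ scales. We replace each block by one that causes the same change of state but has a few rows correlated with hidden directions. The new stream is still Zipfian, and each hidden direction gains mass $\Omega(\frac1m\ln\frac dm)$ on average. We then make these directions important. $\square$

**Comparison with Previous Work.** Every rank-$m$ prediction for a Zipfian matrix has error $O(\ln m)$. The two ends of Theorem 3.5 therefore recover the two bounds of Aamand et al. (2025). In their example of a prediction that is off by a small angle $\theta$, their sketch has error of order $\sigma_1^2\theta^2$ in the top direction. Algorithm 1 has error at most $\delta\theta^2$ there, however large $\sigma_1$ is.

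**Robustness.** The robust variant of Aamand et al. (2025) uses a randomized estimate of the tail to choose between two sketches for each query. Algorithm 1 returns one deterministic sketch, which by (1) keeps the classical guarantee for every prediction.

## References

- A. Aamand, J. Y. Chen, S. Gollapudi, S. Silwal, H. Wu. Learning-augmented Frequent Directions. ICLR, 2025.
- A. Aamand, J. Y. Chen, H. L. Nguyễn, S. Silwal, A. Vakilian. Improved frequency estimation algorithms with and without predictions. NeurIPS, 2023.
- P. Afshani, J. Barbay, T. M. Chan. Instance-optimal geometric algorithms. J. ACM, 2017.
- M. Ajtai, V. Braverman, T. S. Jayram, S. Silwal, A. Sun, D. P. Woodruff, S. Zhou. The white-box adversarial data stream model. PODS, 2022.
- R. Berinde, P. Indyk, G. Cormode, M. J. Strauss. Space-optimal heavy hitters with strong error bounds. ACM TODS, 2010.
- A. Chakrabarti, S. Kale. Strong fooling sets for multi-player communication with applications to deterministic estimation of stream statistics. FOCS, 2016.
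- R. Fagin, A. Lotem, M. Naor. Optimal aggregation algorithms for middleware. JCSS, 2003.
- M. Ghashami, E. Liberty, J. M. Phillips, D. P. Woodruff. Frequent Directions: simple and deterministic matrix sketching. SIAM J. Comput., 2016.
- A. Gittens, M. W. Mahoney. Revisiting the Nyström method for improved large-scale machine learning. JMLR, 2016.
- C.-Y. Hsu, P. Indyk, D. Katabi, A. Vakilian. Learning-based frequency estimation algorithms. ICLR, 2019.
- A. Kamath, E. Price, D. P. Woodruff. A simple proof of a new set disjointness with applications to data streams. CCC, 2021.
- E. Liberty. Simple and deterministic matrix sketching. KDD, 2013.
- J. Misra, D. Gries. Finding repeated elements. Sci. Comput. Program., 1982.
- F. Otto, C. Villani. Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. J. Funct. Anal., 2000.
- E. Price, Z. Xun. Spectral guarantees for adversarial streaming PCA. FOCS, 2024.
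- L. Schmierer, I.-O. Bercea. The heavy hitter oracle: enhancing frequency estimation in skewed data streams. arXiv:2611.39793, 2026.
- M. Talagrand. Transportation cost for Gaussian and other product measures. GAFA, 1996.
- J. A. Tropp, A. Yurtsever, M. Udell, V. Cevher. Fixed-rank approximation of a positive-semidefinite matrix from streaming data. NeurIPS, 2017.
- C. Villani. *Optimal Transport: Old and New*. Springer, 2009.
- D. P. Woodruff. Low rank approximation lower bounds in row-update streams. NeurIPS, 2014.

# Appendix

Throughout, $D=d-k$, and we identify the range of $P_\perp$ with $\mathbb R^D$. We write $b_t=P_\perp a_t$ and $H=\sum_tb_tb_t^T$. The eigenvalues of $H$ are $\mu_1\ge\dots\ge\mu_D$.

## A Missing Proofs for Preliminaries

*Proof of Proposition 2.1.* Let $E=\sum_tD_t$ and $\delta=\sum_t\delta_t$. Then $E\preceq\delta I$ and $E\preceq A^TA$. For each $j<m$,

$$m\delta\le\operatorname{tr}E=\sum_iv_i^TEv_i\le j\delta+T_j(A).$$

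Hence $\delta\le\Delta_m(A)$. The matrices discarded by Frequent Directions satisfy the hypotheses. The algorithm computes one SVD, at cost $O(m^2d)$, at most once per $m$ rows. $\square$

## B Analysis of Algorithm 1

*Proof of Theorem 3.1.* By induction, $N_i$ is always orthogonal to $w_1,\dots,w_{i-1}$, and after step $i$ the vector $r$ is orthogonal to $w_1,\dots,w_i$. Each step costs $O(d)$ operations and preserves $N_iN_i^T+rr^T$.

Let $S$ be the covariance of the rows passed to Frequent Directions. Then $A^TA=\sum_iN_iN_i^T+S$ and $SP=0$. Hence $S=P_\perp SP_\perp\preceq H$.

*(a)* The matrix $E$ is the error of Frequent Directions on these rows. By Proposition 2.1, $0\preceq E\preceq S$ and $E\preceq\delta I$, and $\delta\le\Delta_m(AP_\perp)$ because $S\preceq H$. Since $EP=0$, we get $E\preceq\delta P_\perp$.

*(b)* Put $\psi(x)=x\min(x,\delta)$. Computing the trace in an eigenbasis of $H$ gives

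$$\operatorname{tr}(A^TAE)=\operatorname{tr}(HE)\le\sum_i\psi(\mu_i).$$

By interlacing, $\mu_i\ge\sigma_{k+i}^2$, and these differences sum to $\eta(A,P)$. The claim follows because $\psi$ is $2\delta$-Lipschitz and $\psi(x)\le x^2$.

*(c)* Let $V$ have columns $v_1,\dots,v_j$, and let $x$ be a unit vector with $Px=0$. Set $p=PV(V^TPV)^{-1}V^Tx$. Then $V^T(x-p)=0$ and $\|p\|^2\le\|V^Tx\|^2/\alpha\le(1-\alpha)/\alpha$. Since $Ep=0$,

$$x^TEx=(x-p)^TE(x-p)\le\|A(x-p)\|^2\le\sigma_{j+1}^2(1+\|p\|^2)\le\sigma_{j+1}^2/\alpha.\qquad\square$$

## C Proof of the Folding Theorem

A *frame* is an ordered tuple of $m$ orthonormal vectors in $\mathbb R^D$. We write $f_{<j}=(f_1,\dots,f_{j-1})$. The assumptions give $D\ge0.9d$ and $m+1\le D/4$.

**Lemma C.1 (Realignment).** *Let $M$, $F=(f_j)$ and $G=(g_j)$ be jointly distributed. Suppose that $M$ takes at most $2^s$ values and that each of $F$ and $G$ is a uniformly distributed frame. Let $\lambda_1\ge\dots\ge\lambda_m=\delta\ge0$. There is a coupling $(M,F',G)$ in which $(M,G)$ keeps its law, $(M,F')$ has the law of $(M,F)$, and*

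$$\sum_j\lambda_j\,\mathbb E\|f'_j-g_j\|^2\le\sum_j(\lambda_j-\delta)\,\mathbb E\|f_j-g_j\|^2+\kappa\delta.$$

*Proof.* If $\delta=0$, take $F'=F$. Assume $\delta>0$, and let $c_j=\mathbb E\|f_j-g_j\|^2$.

*Step 1: realigning a suffix.* For $i\in[m]$, define a coupling $\pi_i$ as follows. Draw $(M,f'_{<i},g_{<i})$ from the original law of $(M,f_{<i},g_{<i})$. For $j=i,\dots,m$, draw $(f'_j,g_j)$ from an optimal coupling of

$$\nu_j^F=\mathrm{Law}(f_j\mid M,\ f_{<j}=f'_{<j})\qquad\text{and}\qquad\nu_j^G=\mathrm{Law}(g_j\mid M,\ g_{<j}).$$

Each frame is extended according to its own conditional law. So $\pi_i$ has the required marginals.

*Step 2: the cost.* Let $\mu$ be uniform on the unit sphere of $\mathbb R^D$. Let $\mu_j^F$ be uniform on the unit vectors orthogonal to $f'_{<j}$, and define $\mu_j^G$ in the same way. Under every $\pi_i$,

$$\mathbb E\,\mathrm{KL}(\nu_j^F\|\mu_j^F)=I(M;f_j\mid f_{<j})=:I_j^F.$$

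By the chain rule, $\sum_jI_j^F=I(M;F)\le s\ln2$. The same holds for $G$.

We also have $W_2(\mu_j^F,\mu)^2\le2(j-1)/D$. To see this, draw $x\sim\mu$ and let $\Pi$ project away from $f'_{<j}$. The vector $\Pi x/\|\Pi x\|$ has law $\mu_j^F$. Its squared distance from $x$ is $2-2\|\Pi x\|\le2(1-\|\Pi x\|^2)$, whose mean is $2(j-1)/D$.

Apply the triangle inequality along $\nu_j^F,\mu_j^F,\mu,\mu_j^G,\nu_j^G$, and then Proposition 2.2(b). For $j\ge i$,

$$\mathbb E_{\pi_i}\|f'_j-g_j\|^2\le\kappa_j:=\frac{8(I_j^F+I_j^G)}{D-m-1}+\frac{16(j-1)}D.$$

The number $\kappa_j$ does not depend on $i$, and $\sum_j\kappa_j\le(15s+8m^2)/D\le\kappa$. For $j<i$, the cost is still $c_j$.

*Step 3: choosing the suffix.* The ratios $\delta/\lambda_j$ are nondecreasing and end at $1$. So we can draw $i$ with $\Pr[i\le j]=\delta/\lambda_j$, and then use $\pi_i$. Under this mixture,

$$\lambda_j\,\mathbb E\|f'_j-g_j\|^2\le(\lambda_j-\delta)c_j+\delta\kappa_j.$$

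Summing over $j$ proves the lemma. $\square$

*Proof of Theorem 3.3.* The proof has four parts.

*The backward sketch.* Set $X_n=0$. For $t=n,\dots,1$, let $Y_t=X_t+b_tb_t^T$. Choose an $m$-dimensional subspace $\mathcal W_t\subseteq\mathbb R^D$ that contains the range of $Y_t$, and let $\Pi_t$ project onto it. Let $\delta_t$ be the smallest eigenvalue of $Y_t$ on $\mathcal W_t$, and set

$$X_{t-1}=Y_t-\delta_t\Pi_t.$$

Each $X_t$ is positive semidefinite with rank less than $m$, so the construction can continue. Telescoping gives $\sum_t\delta_t\Pi_t=H-X_0\preceq H$. By Proposition 2.1,

$$\sum_t\delta_t\le\Delta_m(AP_\perp).\tag{3}$$

The range of $X_t$ lies in $\mathcal W_t\cap\mathcal W_{t+1}$. We can therefore choose linear isometries $O_t:\mathcal W_t\to\mathbb R^m$, in increasing order of $t$, such that $O_{t+1}=O_t$ on the range of $X_t$. All these objects are deterministic.

*The adversary.* Let $M_t^\circ$ be the state of the algorithm on $AR^T$. The adversary draws a uniform frame $U\in\mathbb R^{D\times m}$ once. It sends the row $R_ta_t$ at time $t$, and maintains the invariant

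$$(M_{t-1},R_t)\ \text{ has the law of }\ (M^\circ_{t-1},R).\tag{4}$$

It starts with a uniformly random $R_1$ among the rotations that agree with $UO_1$ on $\mathcal W_1$. Then $R_1$ is uniform and independent of $M_0$, so (4) holds for $t=1$.

Suppose (4) holds at time $t$. The same transition is applied in both experiments, so $(M_t,R_t)$ has the law of $(M_t^\circ,R)$. In particular, $M_t$ has the law of $M_t^\circ$.

If $t<n$, let $e_1,\dots,e_m$ be an orthonormal eigenbasis of $Y_{t+1}$ on $\mathcal W_{t+1}$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_m=\delta_{t+1}$. Apply Lemma C.1 to

$$M=M_t,\qquad f_j=R_te_j,\qquad g_j=UO_{t+1}e_j.$$

The adversary knows $M_t$ and $G$, so it can sample $F'$ from its conditional law in the resulting coupling. It then samples $R_{t+1}$ from the law of $R$ given $M_t^\circ=M_t$ and $(Re_j)_j=F'$. This restores (4).

*The potential.* Define the linear map $Z_t=R_t-UO_t$ on $\mathcal W_t$, and let

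$$\Phi_t=\mathbb E\operatorname{tr}(Z_tY_tZ_t^T).$$

Then $\Phi_1=0$. In the step above, $X_t=\sum_j(\lambda_j-\delta_{t+1})e_je_j^T$, and $O_{t+1}e_j=O_te_j$ whenever $\lambda_j>\delta_{t+1}$. Lemma C.1 therefore gives

$$\Phi_{t+1}\le\mathbb E\operatorname{tr}(Z_tX_tZ_t^T)+\kappa\delta_{t+1}=\Phi_t-\mathbb E\|Z_tb_t\|^2+\kappa\delta_{t+1}.$$

*Conclusion.* Since $X_n=0$, we have $\Phi_n=\mathbb E\|Z_nb_n\|^2$. Summing over $t$ and using (3),

$$\mathbb E\sum_t\|R_tb_t-UO_tb_t\|^2\le\kappa\,\Delta_m(AP_\perp).$$

The vectors $R_tb_t$ are the rows of $A'P_\perp$. The vectors $UO_tb_t$ all lie in the $m$-dimensional span of $U$. So the left side is at least $\mathbb E\,T_m(A'P_\perp)$. $\square$

## D Instance Optimality

### D.1 Frequent Directions

*Proof of Theorem 3.2.* Write $\Delta=\Delta_m(AP_\perp)$, and assume $\Delta>0$. For large $C_0$ we have $\kappa\le m/600$.

*Removing the angle.* We only use streams $\widetilde A$ with $\widetilde AP=AP$. If $\theta<\pi/2$, fix a unit vector $p$ in the prediction, and let

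$$e=\|Ap\|^2-p^T\widehat Cp,\qquad\widehat H=P_\perp\widehat CP_\perp-e\cot^2\theta\,P_\perp.$$

If $\theta=\pi/2$, let $\widehat H=P_\perp\widehat CP_\perp$. In both cases $\widehat H$ is a function of $M_n$. For a unit vector $u\in\mathbb R^D$, average the signed errors in (2) at $x=p\cos\theta\pm u\sin\theta$. The cross terms cancel. Hence a valid certificate implies

$$\|P_\perp\widetilde A^T\widetilde AP_\perp-\widehat H\|\le\varepsilon':=\widehat\varepsilon/\sin^2\theta.\tag{5}$$

It remains to show that $\varepsilon'\ge\Delta/24$ with probability at least $0.97$. Let $h=\lfloor m/2\rfloor$, $\lambda=\mu_{h+1}$ and $\tau=\sum_{i>m}\mu_i$. Taking $j=h$ in the definition of $\Delta$ gives

$$\Delta\le\lambda+2\tau/m.$$

*Case 1: $\tau\ge m\lambda$.* Here $\Delta\le3\tau/m$. Let $A'$ be the stream from Theorem 3.3, and let $H'=P_\perp A'^TA'P_\perp$. The final states on $A'$ and on $AR^T$ have the same law. Couple the two runs so that these states are equal.

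We have $\mathbb E\,T_m(A'P_\perp)\le\kappa\Delta\le\tau/200$. By Markov's inequality, $T_m(A'P_\perp)\le\tau/2$ with probability at least $0.99$. Since $\operatorname{tr}H'=\operatorname{tr}H$, the top $m$ eigenvalues of $H'$ then sum to at least $\tau/2$ more than those of $H$. By Weyl's inequality,

$$\|H'-RHR^T\|\ge\frac\tau{2m}\ge\frac\Delta6.$$

With probability at least $0.97$, this holds and the certificate is valid in both runs. Then (5) gives $\varepsilon'\ge\Delta/12$.

*Case 2: $\tau<m\lambda$.* Here $\Delta\le3\lambda$, and $H$ has at most $5m$ eigenvalues above $\lambda/4$. Let $\mathcal V$ be the span of the eigenvectors of $\widehat H$ with eigenvalues above $3\lambda/8$.

Suppose that $\|RHR^T-\widehat H\|\le\lambda/8$. Then $\dim\mathcal V\le5m$. Let $r_1,\dots,r_{h+1}$ be the images under $R$ of the top eigenvectors of $H$. For each of them,

$$\tfrac58\lambda\cdot\operatorname{dist}(r_j,\mathcal V)\le\|(\mu_jI-\widehat H)r_j\|\le\tfrac18\lambda.$$

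So each $r_j$ is within distance $1/5$ of $\mathcal V$.

Now fix any subspace of dimension at most $5m$. Given $r_{<j}$, the vector $r_j$ is uniform on the unit sphere of a space of dimension at least $d/2$. The length of its projection onto the fixed subspace is a $1$-Lipschitz function with mean at most $\sqrt{10m/d}\le1/4$. By concentration on the sphere, it exceeds $3/4$ with probability at most $e^{-cd}$, for an absolute constant $c>0$.

There are at most $2^s$ possible subspaces $\mathcal V$. Hence

$$\Pr\big[\|RHR^T-\widehat H\|\le\lambda/8\big]\le2^se^{-cdm/2}\le0.01.$$

By (5), $\varepsilon'\ge\lambda/8\ge\Delta/24$ with probability at least $0.98$. $\square$

### D.2 Misra-Gries

*Proof of Theorem 3.4.* Repeat Appendices C and D.1 with $\theta=\pi/2$. Use permutations in place of rotations, and tuples of distinct coordinate vectors in place of frames. All covariance matrices are diagonal. We can therefore take each $\mathcal W_t$ to be a coordinate subspace, take each eigenbasis to consist of coordinate vectors, and let each $O_t$ map coordinate vectors to coordinate vectors. Two estimates change.

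In Step 2 of Lemma C.1, use a maximal coupling. By Pinsker's inequality, $\nu_j^F$ is at expected total variation distance at most $\sqrt{I_j^F/2}+(j-1)/D$ from a uniform coordinate vector. The same holds for $G$. Distinct coordinate vectors are at squared distance $2$. By Cauchy–Schwarz, the lemma holds with

$$\kappa=3\sqrt{ms}+3m^2/d\le m/600.$$

In Case 2, $\mathcal V$ is a coordinate subspace of dimension at most $5m$ that must contain $r_1,\dots,r_{h+1}$. The union bound becomes $2^s(5m/D)^{h+1}\le0.01$. $\square$

## E Analysis for Zipfian Matrices

*Upper Bound for Theorem 3.5.* For a Zipfian matrix, $\sum_{i>m}\sigma_i^4=O(1/m)$ and $\|A\|_F^2=\Theta(\ln d)$. Also $\delta\le\Delta_m(A)=O(\frac1m\ln\frac dm)$. Now apply Theorem 3.1(b). $\square$

*Lower Bound for Theorem 3.5.* Let $P$ project onto the first $m$ coordinates, so that $D=d-m$. We construct two admissible streams with the same final state.

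The parameters are integers $1\le L\le\log_2(D/m)$ and $1\le q\le m$, and nonincreasing weights $0<\omega_a\le1/a$ for $a\in[q]$. Let $\omega=\sum_a\omega_a$. We call a matrix *Gaussian* if its entries are independent $N(0,1/D)$. A Gaussian matrix with $D$ columns and at most $D$ rows has norm at most $3$ with probability at least $1-e^{-D/2}$.

*Step 1: the first prefix.* For each scale $l=0,\dots,L-1$, take $2^l$ independent Gaussian blocks $G_j\in\mathbb R^{m\times D}$, each with weight $\rho_j=1/(2^lm)$. The prefix consists of the rows of the matrices $\sqrt{\rho_j}\,G_j$. Its covariance is

$$\mathcal H(G)=\sum_j\rho_jG_j^TG_j,\qquad\text{where }\sum_j\rho_j=L/m.$$

Let $G^{(l)}$ be the stack of the blocks at scale $l$. The scales before $l$ have $m(2^l-1)$ rows in total. If every $\|G^{(l)}\|\le3$, then the scales from $l$ onward contribute norm at most $18/(2^lm)$. Hence

$$\lambda_i(\mathcal H(G))\le\frac{36}{m+i}\quad\text{for all }i.\tag{6}$$

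Let $z=(z_0,z_1,\dots)$ be the states at the block boundaries. Since the algorithm is deterministic, the blocks are independent given $z$, and the conditional law of $G_j$ depends only on $(z_{j-1},z_j)$.

Choose $\lfloor m/q\rfloor$ disjoint groups of $q$ rows in block $j$. They are independent given $z_{j-1}$, so one of them, $\Gamma_j$, satisfies $I(\Gamma_j;z_j\mid z_{j-1})\le2sq/m$. By Proposition 2.2(a),

$$\mathbb E\,W_2\big(\mathrm{Law}(\Gamma_j\mid z),\ \text{Gaussian}\big)^2\le\frac{4sq}{mD}\le\frac q{200}.\tag{7}$$

*Step 2: the second prefix.* Independently of $G$, draw a Gaussian $U\in\mathbb R^{q\times D}$ with rows $u_a$. For each block, let $V_j$ be $(U+N_j)/\sqrt2$ with its rows randomly permuted. The Gaussian matrices $N_j$ and the permutations are all independent.

Each $V_j$ is Gaussian and independent of $z$. Given $(z,V_j)$, draw $\Gamma'_j$ using the optimal coupling in (7). Complete it to a block $G'_j$ using the conditional law of $G_j$ given $z$ and $\Gamma_j=\Gamma'_j$. Use fresh randomness for each block. Almost surely $G'_j$ takes $z_{j-1}$ to $z_j$, so the two prefixes end in the same state.

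Let $v_{j,a}$ be the row of $V_j$ made from $u_a$, and let $g_{j,a}$ be the corresponding row of $\Gamma'_j$. Because of the random permutation, (7) gives $\mathbb E\|g_{j,a}-v_{j,a}\|^2\le1/200$ for every $j$ and $a$.

*Step 3: the hidden mass.* Let $Q=\sum_a\omega_au_au_a^T$. By Markov's inequality, each of the following holds with probability at least $0.9$:

$$\sum_{j,a}\rho_j\omega_a\|g_{j,a}-v_{j,a}\|^2\le\frac{\omega L}{20m},\qquad\operatorname{tr}(Q\,\mathcal H(G))\le\frac{10\,\omega L}D.$$

There are at most $D$ pairs $(j,a)$. By Gaussian concentration, with probability at least $0.99$ we have $\|U\|\le3$, and $\|u_a\|^2\le1.1$ and $\langle v_{j,a},u_a\rangle\ge0.7$ for all pairs. On these events,

$$\langle g_{j,a},u_a\rangle^2\ge\tfrac12(0.7)^2-1.1\,\|g_{j,a}-v_{j,a}\|^2.$$

Summing gives $\operatorname{tr}(Q\,\mathcal H(G'))\ge0.19\,\omega L/m$. Since $D/m$ is large,

$$\operatorname{tr}\big(Q(\mathcal H(G')-\mathcal H(G))\big)\ge\frac{\omega L}{10m}.\tag{8}$$

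*Step 4: the spectrum of the second prefix.* Fix a scale $l$, and condition on the permutations. Corresponding entries of its $2^l$ matrices $V_j$ have correlation matrix $(I+\mathbf 1\mathbf 1^T)/2$, whose determinant is at least $2^{-2^l}$. So the joint law of these $V_j$ has KL divergence at most $2^lqD/2$ from independent Gaussians. By convexity, this also holds without the conditioning.

If these $V_j$ were independent, Step 2 would produce an exactly Gaussian stack $G'^{(l)}$. By data processing and Proposition 2.2(a), we can therefore couple $G'^{(l)}$ with a Gaussian $G''^{(l)}$ such that

$$\mathbb E\|G'^{(l)}-G''^{(l)}\|_F^2\le2^lq.$$

Put $F=\mathcal H(G'-G'')$. Then

$$\mathcal H(G')\preceq2\mathcal H(G'')+2F,$$

and $\operatorname{tr}F\le10Lq/m$ with probability at least $0.9$. When $L=1$ there is only one block, and we take $G''=G'$ and $F=0$.

With probability at least $0.99$, all stacks of $G$ and $G''$ have norm at most $3$, so (6) holds for both. Fix an outcome on which all the events of Steps 3 and 4 occur.

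*Step 5: the common suffix.* Append to both prefixes the same rows, with covariance $Q+Z$, where

$$Z=\operatorname{diag}\Big(\tfrac{100}1,\dots,\tfrac{100}m,\ \tfrac1{m+1},\dots,\tfrac1d\Big).$$

The final covariances are $C=Z+Q+\mathcal H(G)$ and $C'=Z+Q+\mathcal H(G')$.

Our parameters will ensure that $\operatorname{tr}F\le1/4$. Then the $i$-th eigenvalues of $Z$, $Q$, $2\mathcal H(G'')$ and $2F$ are at most $100/i$, $9/i$, $72/i$ and $1/i$. By Weyl's inequalities, $1/i\le\lambda_i(C')\le4\cdot182/i$. The same bounds hold for $C$. So both streams are Zipfian.

Both covariances are block diagonal. The predicted block has $m$ eigenvalues, each at least $100/m$. The other block is at most $\frac{73}mI+2F+Q$. Hence the prediction error of either stream is at most

$$2\operatorname{tr}F+\operatorname{tr}Q\le\frac{20Lq}m+1.1\,\omega.\tag{9}$$

It is zero if $F=0$ and $\|Q\|\le9/m$.

Suppose that both streams are admissible. The algorithm returns the same $\widehat C$ on both, so $\widehat C\preceq C$ and $\widehat C\preceq C'$. Using $C'\succeq Q$ and (8),

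$$\operatorname{tr}\big(C'(C'-\widehat C)\big)\ge\operatorname{tr}\big(Q(C'-\widehat C)\big)\ge\operatorname{tr}\big(Q(C'-C)\big)\ge\frac{\omega L}{10m}.\tag{10}$$

*Step 6: the parameters.* First take $L=1$, $q=m$ and $\omega_a=1/m$. Then $F=0$ and $\|Q\|\le9/m$, so the prediction error is zero. For every $\eta\ge0$, inequality (10) gives the bound $1/(10m)$.

Next let $L=\lfloor\log_2(D/m)\rfloor=\Theta(\ln\frac dm)$. If $\eta<1/L$, the first bound already has the required order. Otherwise, take

$$q=\Big\lfloor\frac{\min(\eta,1)\,m}{40L}\Big\rfloor,\qquad\omega_a=\frac{\eta}{3a\sum_{b=1}^q1/b}.$$

Since $m\ge C_0\ln^2d$, we have $q\ge1$, and $q\ge\sqrt m$ when $\eta\ge1$. As $\eta\le\ln m$, it follows that $\omega_a\le1/a$. Also $\omega=\eta/3$ and $\operatorname{tr}F\le1/4$.

By (9), the prediction error is at most $\eta/2+1.1\eta/3\le\eta$. Inequality (10) now gives the bound $\eta L/(30m)$. Taking the larger of the two bounds and dividing by $\operatorname{tr}C'=\Theta(\ln d)$ completes the proof. $\square$
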